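# Definite, Star-Free or Regular: A Prime Decomposition and a Trichotomy for Robust Recurrent Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric Automata Theory has shown that linear recurrences cannot robustly store a bit, while some non-linear cells can. We determine the robust expressivity of *every* Lipschitz recurrent cell, in any dimension, whose input controls a bias, a forget gate and a step size. The gates may have either sign, and a letter may trigger several updates. We first decompose each cell into a cascade of *primes* of three kinds: Riccati, scalar and universal. We then prove that, in continuous time, cascades of a cell robustly recognise exactly the *definite*, the *star-free* or the *regular* languages, according to which primes occur. The first case holds precisely when the cell is a stack of parallel scans. A cell that robustly computes Parity can therefore realise every finite automaton, without additional state variables. In discrete time only two cases remain: a cell is either a stack of linear recurrences after a linear change of variables, or it robustly realises every finite automaton.

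## 1 Introduction

A Recurrent Neural Network (RNN) is built around a *cell*, the rule that updates its state. Linear cells, as in Mamba [Gu and Dao, 2023], can be evaluated by a parallel scan. Non-linear cells, as in xLSTM [Beck et al., 2024], usually cannot, but they can correct errors in their own state. Recent designs seek both properties, for instance through Riccati equations [Farsang et al., 2026].

Dankowiakowski and Ronca [2025] introduced Metric Automata Theory (MAT) to compare such designs. They proved that cascades of linear recurrences cannot robustly implement FLIP-FLOP, and that xLSTM cascades robustly recognise all star-free languages. Chung et al. [2026] reached a related conclusion about error correction in affine models.

Each of these results concerns a particular family of cells. They do not say which non-linearities give robust memory, or how many levels of robust expressivity exist. Krohn–Rhodes theory suggests infinitely many levels, since a cell might support some finite simple groups and not others. We show that, once a cell is equipped with three input-dependent controls, there are only three levels.

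First, we decompose every cell into primes, and identify the primes of finite type with Riccati equations (Theorem 1). Second, we show that every other prime can synthesise exact quantisers, however it is coupled to the rest of the cell (Theorem 2). Third, we determine the robust expressivity of all cells in continuous time (Theorem 3) and of all globally Lipschitz cells in discrete time (Theorem 4). We assume neither smoothness nor genericity, and the weights inside the non-linearity may be frozen.

## 2 Preliminaries

**Robust dynamics.** We use the definitions of Dankowiakowski and Ronca [2025]. Dynamics $\langle X,U,g\rangle$ consist of a continuous map $g:X\times U\to X$, with $X\subseteq\mathbb R^d$. They are *η-finite* if $X$ and $U$ are finite unions of compact path-connected sets. Then $g$ acts on path components, which defines the *canonical semiautomaton*. The dynamics are *robust* if, for some $\epsilon>0$, the closed $\epsilon$-ball around every $g(x,u)$ lies in $X$.

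**Cascades.** In a feed-forward cascade, each component reads the input and the updated states of the earlier components. We need three results from the same paper.

- An η-finite system can implement the same functions as its canonical automaton (their Theorem 1).
- The canonical semiautomaton of a cascade is the cascade of the canonical semiautomata (their Lemma 32).
- Cascades of dynamics realising FLIP-FLOP and $R_2$ recognise all star-free languages (their Theorem 35).

Here FLIP-FLOP has two states and the inputs set, reset and identity, while $R_2$ stores the last two input bits.

**Language classes.** We ignore the empty word. A semiautomaton is *definite* if all sufficiently long words act as constant maps. It is *aperiodic* if iterating any word leads every state to a fixed point of that word. The corresponding languages are the *definite* languages and, by Schützenberger [1965], the *star-free* languages. Cascades preserve both properties.

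**Vector fields.** We regard maps $\mathbb R^d\to\mathbb R^d$ as vector fields, with bracket $[h,l]=Dl\cdot h-Dh\cdot l$. We write $E$ for the field $E(x)=x$, and identify vectors with constant fields.

## 3 Prime Decomposition of Recurrent Cells

### 3.1 Cells and Programs

**Definition 1.** A *cell* is a non-empty set $F$ of locally Lipschitz maps $\mathbb R^d\to\mathbb R^d$. A *pulse* is specified by $f\in F$, a bias $b\in\mathbb R^d$, a forget gate $\lambda\in\mathbb R$ and a step size $v\in\mathbb R$.

- In *flow mode*, the pulse is the time-one map of $\dot x=b+\lambda x+vf(x)$, defined where the solution exists.
- In *step mode*, it is the map $x\mapsto b+\lambda x+vf(x)$.

A *program* is a finite composition of pulses of one mode.

The set $F$ may contain the updates of an architecture for all values of its input, or a single frozen map. Flow mode is the setting of neural controlled differential equations [Kidger et al., 2020]. Step mode is a gated residual update. Several updates per letter are used in DeltaProduct [Siems et al., 2025], and they also arise when a letter is spelled with several tokens.

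**Definition 2.** Dynamics $\langle X,U,g\rangle$ are *generated by* $F$ if each $g(\cdot,u)$ is the restriction of a program to $X$. The cell *robustly realises* a semiautomaton if it is the canonical semiautomaton of some robust η-finite dynamics generated by $F$. The *robust class* of $F$ consists of the languages recognised by cascades of such dynamics.

### 3.2 Primes

Call a linear subspace $N$ *invariant* if
$$f(x+n)-f(x)\in N\qquad\text{for all } f\in F,\ x\in\mathbb R^d,\ n\in N.$$
A cell is *prime* if its only invariant subspaces are $0$ and the whole space.

Fix a maximal chain of invariant subspaces $\mathbb R^d=N_0\supsetneq N_1\supsetneq\dots\supsetneq N_k=0$, and let $B_j=N_{j-1}/N_j$. Choose linear coordinates $x=(x_1,\dots,x_k)$, with $x_j\in B_j$, in which $N_j=\{x_1=\dots=x_j=0\}$. The $j$-th block $f^j$ of each $f\in F$ then depends only on $x_1,\dots,x_j$. Thus $F$ is a cascade of the cells
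$$F_j=\{f^j(y,\cdot): f\in F,\ y\in B_1\times\dots\times B_{j-1}\}.$$

**Definition 3.** The cell $F_j$ has *finite type* if some finite-dimensional Lie algebra of smooth fields on $B_j$ contains $F_j$, $E$ and the constants. Otherwise it has *infinite type*. We call $F_j$

- *Riccati* if it has finite type;
- *scalar* if it has infinite type and $\dim B_j=1$;
- *universal* if it has infinite type and $\dim B_j\ge2$.

**Theorem 1** (Prime decomposition). *Each $F_j$ is prime. A Riccati prime consists of polynomials of degree at most two. Its flows are rational maps of bounded degree, and they compose by multiplication of matrices of a fixed size.*

We call $F$ a *stack of scans* if all its primes are Riccati. Such a cell can be evaluated exactly in flow mode by $k$ scans. Once the earlier blocks are known at the pulse boundaries, the matrix of each pulse is computed independently, and prefix products give the next block.

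For $p\in B_j$, define the *fibre* $L(p)=\{x\in N_{j-1}:x_j=p\}$.

**Theorem 2** (Quantisers). *Suppose $F_j$ has infinite type. For any distinct $p_1,\dots,p_n\in B_j$ and any $w_1,\dots,w_n\in B_j$, there is a polynomial field $h$ with the following properties.*

1. *Its flow is a locally uniform limit of programs, in either mode.*
2. *On each fibre $L(p_i)$, we have $Dh=0$, and $h$ is a constant vector of $N_{j-1}$ with $j$-th block $w_i$.*

For $w_i=p_i$, the field $h-E$ has $n$ equilibria with Jacobian $-I$. They attract in all $d$ directions, including those of the other primes. Robustness requires this, and interpolating values alone would not give it.

## 4 Expressivity Results for Arbitrary Cells

### 4.1 Continuous Time

**Theorem 3** (Trichotomy). *Let $F$ be any cell in flow mode.*

1. *If all primes are Riccati, the robust class is exactly the definite languages.*
2. *If some prime is scalar and none is universal, it is exactly the star-free languages.*
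3. *If some prime is universal, it is exactly the regular languages. In this case a single copy of $F$ robustly realises every finite semiautomaton.*

In particular, the case does not depend on the chosen chain. The theorem has two immediate consequences.

**Corollary 1** (Memory or parallelism). *In flow mode, a cell robustly realises* FLIP-FLOP *if and only if it is not a stack of scans.*

**Corollary 2** (Parity is complete). *In flow mode, if the robust class of a cell contains one language that is not star-free, then the cell robustly realises every finite semiautomaton.*

Thus no cell robustly supports the solvable groups while failing on $S_5$, and none supports $S_5$ while failing on $S_6$.

### 4.2 Discrete Time

A finite step can fold the real line, which a flow cannot do. This removes the middle case.

**Theorem 4** (Dichotomy). *Let $F$ be a cell of globally Lipschitz maps, in step mode.*

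1. *If every prime consists of affine maps, the robust class is exactly the definite languages.*
2. *Otherwise, a single copy of $F$ robustly realises every finite semiautomaton.*

In the first case, the cell is a cascade of linear recurrences whose gates depend on the earlier blocks. The theorem therefore gives a converse to the impossibility result of MAT: among these cells, stacks of linear recurrences are the *only* ones that fail on FLIP-FLOP.

## 5 Application to Concrete Cells

**Neurons with frozen weights.** Let $W\in\mathbb R^{d\times d}$, and draw an edge from $l$ to $i$ when $W_{il}\ne0$. Let $r(W)$ be the largest rank of a principal submatrix of $W$ indexed by a strongly connected component.

**Corollary 3.** *Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and non-affine, and let $F=\{x\mapsto D\sigma(Wx): D\text{ diagonal}\}$, with $\sigma$ applied coordinatewise. The robust class is as follows.*

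| | $r(W)=0$ | $r(W)=1$ | $r(W)\ge2$ |
|---|---|---|---|
| flow mode | definite | star-free | regular |
| step mode | definite | regular | regular |

**Riccati models.** Cells whose channels follow scalar Riccati equations, as in Farsang et al. [2026], fall under Theorem 3(1). Their non-linearity adds no robust expressivity to that of linear models.

**Other quadratic cells.** Degree two does not imply finite type. The single map $(x,y)\mapsto(y^2,x^2)$ is prime, and its brackets with constants generate $\mathfrak{sl}_2$. The diagonal of $\mathfrak{sl}_2$ separates $(y^2,0)$ from $(0,x^2)$, and the bracket of these two fields is cubic. By Lemma 1 below, this prime is universal.

**One pulse per token.** Several pulses per letter can be traded for a context window and a periodic positional encoding. Realise all maps on the automaton's states by programs of a common length $K$, padding with identity pulses. Split the input into blocks of $K$ letters. While reading one block, run the program for the map induced by the preceding block. The last $2K$ letters and the position modulo $K$ determine the next pulse. Together with the cell's state, they determine the automaton's state. By continuity and compactness, sufficiently small errors after every pulse are tolerated.

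## 6 Limitations

**Controls.** Our constructions use a free bias and gates of both signs. For an architecture with fewer controls, only the upper bounds transfer. Some such assumption is necessary: without a forget gate, divergence-free fields preserve volume and have no robust dynamics at all.

**Cost.** We do not bound the length of programs or the robustness radius. Nor do we show that training finds the programs.

**Scope.** Step mode with non-affine Riccati primes is not classified; global Lipschitz continuity excludes that case. Also, "stack of scans" has the algebraic meaning given in Section 3.2. Corollary 1 is not a circuit lower bound.

## 7 Related Work

The closest work is Dankowiakowski and Ronca [2025], whose notion of robustness we use. Knorozova and Ronca [2024] connect cascades of scalar neurons to star-free languages. Omlin and Giles [1996] give stable encodings of automata in networks that grow with the automaton. Casey [1996] and Maass and Orponen [1998] show that bounded noisy systems recognise only regular languages. Chung et al. [2026] analyse error correction in affine recurrences. Nowak et al. [2026] and Shakerinava et al. [2026] give algebraic accounts of recurrent models under specified arithmetic. We know of no earlier classification of robust expressivity over arbitrary non-linearities.

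Several ingredients are classical. Krener [1977] proposed a Krohn–Rhodes analogue for differentiable systems, and Guillemin [1968] proved a Jordan–Hölder theorem for transitive Lie algebras. The distinction between finite and infinite type goes back to Cartan. The degree bound in Theorem 1 follows Kobayashi and Nagano [1964], and its rational formula follows Koecher [1969]. We include their short proofs and do not claim them as new. We also use characteristic covectors [Guillemin et al., 1967], exponential-polynomial solutions of linear equations [Ehrenpreis, 1970], Lie saturation [Jurdjevic, 1997] and chain recurrence [Conley, 1978].

Moving finitely many points with a neural flow is studied by Cuchiero et al. [2020], Agrachev and Sarychev [2022] and Cheng et al. [2023]. They give sufficient conditions, such as genericity or invariance under the full affine group. Theorem 2 needs only translations and scalar dilations. It also applies inside an arbitrary cascade, and it controls the full Jacobian. Together with the upper bounds, this yields necessary and sufficient conditions.

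## 8 Future Work

Two questions stand out. The first is the classification for gates of one sign, where invariant cones create new obstructions. The second is which universal primes realise $n$-state automata with program length and inverse robustness radius polynomial in $n$.

## 9 Conclusions

With a free bias, forget gate and step size, the primes of a cell determine its robust expressivity. There are three possibilities in continuous time, and two for Lipschitz cells in discrete time. Robust long-term memory appears exactly when a cell ceases to be a stack of scans.

# Appendices

**Appendix A** treats primes of finite type and proves Theorem 1. **Appendix B** proves the upper bounds on expressivity. **Appendix C** treats primes of infinite type and proves Theorem 2. **Appendix D** constructs robust automata and proves the remaining results.

## A Primes of Finite Type and Proof of Theorem 1

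**Lemma 1.** *Let $\mathfrak l$ be a finite-dimensional Lie algebra of smooth fields on a vector space $B$. Suppose it contains $E$, the constants and a prime cell. Then its elements are polynomials of degree at most two.*

*Proof.* Brackets with constants are partial derivatives. Hence $l(x)=\big(\exp(\sum_ix_i\partial_i)\,l\big)(0)$, where the exponential is taken in $\operatorname{End}(\mathfrak l)$. So every $l\in\mathfrak l$ is entire, and every ideal is closed under translation.

The operator $\operatorname{ad}E$ multiplies the homogeneous part of degree $n$ by $n-1$. It has a minimal polynomial on $\mathfrak l$, so only finitely many degrees occur. Moreover, every ideal contains the homogeneous parts of its elements.

Let $\mathfrak a$ be a non-zero ideal, and let $N$ be its space of constants. Repeated differentiation shows that $N\ne0$. For $c\in N$ and $l\in\mathfrak l$, the field $Dl\cdot c$ lies in $\mathfrak a$. Translating it and taking constant parts gives $Dl(x)c\in N$ for all $x$. Thus $N$ is invariant, and primality gives $N=B$.

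If $\mathfrak a$ is abelian, it commutes with all constants, so $\mathfrak a=B$. Then every $Dl\cdot c$ is constant, and $\mathfrak l$ consists of affine fields.

If there is no non-zero abelian ideal, then $\mathfrak l$ is semisimple. Its Killing form is non-degenerate and pairs the eigenspaces of $\operatorname{ad}E$ for $\mu$ and $-\mu$. All eigenvalues are at least $-1$, hence at most $1$. So all degrees are at most two. ∎

**Lemma 2.** *Let $t\mapsto l_t\in\mathfrak l$ be piecewise continuous, and let $\alpha$ be the time-$T$ map of $\dot x=l_t(x)$. There is $\Phi\in\mathrm{GL}(\mathfrak l)$ such that, on the domain of $\alpha$,*
$$\alpha(x)=J(x)^{-1}q(x),$$
*where $q=\Phi E$ and $J$ has columns $\Phi e_i$ for a basis $e_i$ of $B$. Concatenating two such flows multiplies their operators $\Phi$.*

*Proof.* Let $\alpha_t$ be the flow. For fixed $x$, define a linear map $\pi_t:\mathfrak l\to B$ by
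$$\pi_t(l)=D\alpha_t(x)^{-1}\,l(\alpha_t(x)).$$
Differentiation gives $\dot\pi_t=\pi_t\circ\operatorname{ad}l_t$. Hence $\pi_t=\pi_0\Phi_t$, where $\dot\Phi_t=\Phi_t\operatorname{ad}l_t$ and $\Phi_0=I$. The operator $\Phi=\Phi_T$ does not depend on $x$, and it is multiplicative under concatenation. Taking $l=e_i$ and $l=E$ gives $J=D\alpha^{-1}$ and $q=J\alpha$. ∎

*Proof of Theorem 1.* The preimage in $N_{j-1}$ of an invariant subspace of $F_j$ is invariant for $F$. The chain is maximal, so $F_j$ is prime. Lemmas 1 and 2 give the other claims. ∎

## B Upper Bounds on Robust Expressivity

Throughout this appendix, we assume either flow mode with no universal prime, or step mode with all primes affine.

A *block map* is the transformation of $x_j$ produced by a sequence of pulses while the earlier blocks follow a prescribed path, possibly with jumps between pulses. For a scalar prime, block maps are increasing, because solutions of a scalar equation cannot cross. For a Riccati prime, block maps and all their iterates have the form $J^{-1}q$, with $J$ and $q$ of degree at most two. In the affine step case we take $J=I$.

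A *trap* for $\alpha:K\to K$ is a non-empty open set $O$ with $\overline O\subseteq K$ and $\alpha(\overline O)\subseteq O$.

**Lemma 3.** *Let $K\subset\mathbb R^m$ be compact, and let $\alpha:K\to K$ be a block map of a Riccati prime. Then $\alpha$ has no two disjoint traps.*

*Proof.* Suppose $O_1,O_2$ are disjoint traps. Write $\alpha^n=J_n^{-1}q_n$ on $K$, where $\det J_n$ does not vanish. Let $R_n=J_n^{-1}q_n$ wherever $\det J_n\ne0$. The identity
$$J_r(R_n(x))\,R_{n+r}(x)=q_r(R_n(x))$$
holds on $O_1$, hence wherever both sides are defined. At such points,
$$R_n(x)\in K\quad\Longrightarrow\quad R_{n+r}(x)=\alpha^r(R_n(x)).\tag{1}$$

Take a line $\ell(s)$ meeting both traps. Outside a countable set of parameters $s$, all the points $R_n(\ell(s))$ are defined. Write $R_n\circ\ell$ in homogeneous coordinates, as a tuple of polynomials of bounded degree whose coefficient vector has norm one. A subsequence of these tuples converges to a non-zero tuple. Cancelling its common factor gives a continuous curve $\gamma:\mathbb R\to\mathbb{RP}^m$. Along the subsequence, $R_n(\ell(s))\to\gamma(s)$ for all but countably many $s$.

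For each such $s$ with $\ell(s)\in O_i$, we have $\gamma(s)\in\alpha(\overline{O_i})$. Thus $\gamma$ meets the compact set $\alpha(\overline{O_1})\subset O_1$, and it also leaves $O_1$. By connectedness, it lies in the open set $O_1\setminus\alpha(\overline{O_1})$ on some interval.

Choose a non-exceptional $s$ in that interval. Then $R_n(\ell(s))$ lies in $O_1\setminus\alpha(\overline{O_1})$ for infinitely many $n$. By (1), this can happen for at most one $n$. ∎

Now let $\langle X,U,g\rangle$ be robust η-finite dynamics generated by $F$. Let $G:X\to X$ be the map induced by a non-empty input word. Use the maximum of the Euclidean norms of the blocks, and choose $\epsilon>0$ so that the $\epsilon$-ball around each $G(x)$ lies in $X$. The same property holds for the projection $X_{\le j}$ of $X$ to the first $j$ blocks, with the induced map $G_{\le j}$.

A *chain* in $X_{\le j}$ is a finite sequence with $\|z_{t+1}-G_{\le j}(z_t)\|<\epsilon$. A point is *settled* if there are closed chains at it of every sufficiently large length.

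**Lemma 4.** *Every point of $X$ has a chain to a settled point. If all primes are Riccati, the same settled point can be used for all of $X$.*

*Proof.* We prove both claims for $X_{\le j}$ by induction. They are trivial for $j=0$.

*Reduction to one fibre.* Chains in $X_{\le j-1}$ lift to $X_{\le j}$ by adding no error in block $j$. So every point has a chain to the compact fibre $K=\{x:(y,x)\in X_{\le j}\}$ over some settled $y$. Choose closed chains at $y$ of lengths $n$ and $n+1$. They induce block maps $\alpha,\beta:K\to K$.

Write $x\to x'$ if $x'$ is at distance less than $\epsilon$ from $\alpha(x)$ or from $\beta(x)$. Such an arrow stays in $K$ and represents a chain of length $n$ or $n+1$, respectively. If $x\to x'$, then all points of $K$ near $x$ also have an arrow to $x'$.

*A terminal class.* The closure of the set reachable from a point $x$ is therefore closed under arrows. By compactness, it contains a minimal non-empty closed set $M$ with that property. Let $C\subseteq M$ be the open set of successors of points of $M$.

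Every point of $C$ is reachable from $x$, because its predecessors form an open subset of $K$ that meets $M$. By minimality, the same argument applies from any point of $M$. Thus $C$ is strongly connected, and it is a trap for $\alpha$ and $\beta$.

Let $p$ be the greatest common divisor of the lengths of the closed chains made of arrows at a point of $C$. It does not depend on the point. It suffices to prove $p=1$.

*Scalar prime.* An orbit of the increasing map $\alpha$ in $M$ converges to a fixed point. That point is its own successor, so it lies in $C$. Hence $p$ divides $n$. The same argument for $\beta$ shows that $p$ divides $n+1$.

*Riccati prime.* Fix $z\in C$. For $i\in\mathbb Z/p$, let $C_i$ be the set of points reached from $z$ by arrows of total length $i$ modulo $p$. These sets are non-empty, open and disjoint. Since arrows persist under small changes of their source, $\alpha(\overline{C_i})\subseteq C_{i+n}$. So each $C_i$ is a trap for $\alpha^p$, and Lemma 3 gives $p=1$.

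Finally, suppose all primes are Riccati. By induction, one $y$ serves all starting points. Distinct minimal sets $M$ are disjoint, and would give disjoint traps for $\alpha$. So $C$ is unique, and any of its points serves all of $X_{\le j}$. ∎

**Lemma 5.** *The canonical semiautomaton is aperiodic. If all primes are Riccati, it is definite.*

*Proof.* Balls are connected, so each step of a chain follows the action of $G$ on the components of $X$. The component of a settled point is fixed by two consecutive powers of that action, hence by the action itself. Lemma 4 now gives aperiodicity.

If all primes are Riccati, every non-empty word has a power that acts as a constant. A sufficiently long word has two prefixes $u$ and $uw$, with $w$ non-empty, that act identically. Then $u$ acts as $uw^r$ for every $r$, so it acts as a constant. The whole word therefore does too. ∎

## C Primes of Infinite Type and Proof of Theorem 2

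Call a continuous map on an open set *attainable* if, on each compact subset, it is a uniform limit of programs. Attainable maps are closed under composition and under locally uniform limits. Translations and positive dilations are programs in both modes.

Let $\mathfrak p$ be the Lie algebra generated by the constants, by $E$, and by the homogeneous Taylor parts at $0$ of all convolutions $f*\rho$, for $f\in F$ and $\rho\in C_c^\infty(\mathbb R^d)$. It is a graded algebra of polynomial fields, closed under partial derivatives. Every $N_j$ is invariant for it.

**Lemma 6.** *In either mode, the flow of each $h\in\mathfrak p$ is attainable.*

*Proof.* Let $\mathcal A$ be the set of locally Lipschitz fields whose flows, forwards and backwards, are attainable. We use the standard convergence theorem for consistent one-step methods. If $h$ is locally Lipschitz and $\psi_\tau(x)=x+\tau h(x)+o(\tau)$ locally uniformly as $\tau\downarrow0$, then $\psi_{t/n}^{\,n}$ converges to the time-$t$ flow of $h$, uniformly on compact subsets of its domain.

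The constants, $E$ and $F$ lie in $\mathcal A$. This is immediate in flow mode, and follows from Euler steps in step mode. Composing two short flows shows that $\mathcal A$ is a vector space. Taking the commutator of flows of duration $\sqrt\tau$ shows that it contains the bracket of any two smooth members.

By Grönwall's inequality, $\mathcal A$ contains every locally Lipschitz field that is a locally uniform limit of its members. Conjugation by translations and dilations shows that, with $h$, it contains $h(\cdot+c)$ and $h(s\,\cdot)$ for $s>0$.

A convolution $f*\rho$ is a limit of linear combinations of translates, so it lies in $\mathcal A$. If a smooth $h\in\mathcal A$ has no Taylor terms of degree below $n$, its part of degree $n$ is $\lim_{s\downarrow0}s^{-n}h(sx)$. Subtracting these parts successively puts all generators of $\mathfrak p$ in $\mathcal A$. ∎

From now on, $F_j$ has infinite type. Let $\mathfrak q$ be the set of fields in $\mathfrak p$ with values in $N_{j-1}$. It is a graded ideal of $\mathfrak p$.

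**Lemma 7.** *The blocks $h^j$, for $h\in\mathfrak q$, have unbounded degree in $x_j$.*

*Proof.* Differentiation in an $x_j$-direction maps $\mathfrak p$ into $\mathfrak q$. So it suffices to prove the claim for $\mathfrak p$.

Suppose the degrees are at most $D$. Then $\mathfrak l=\{h^j(0,\cdot):h\in\mathfrak p\}$ is finite-dimensional. After subtracting a constant in the earlier blocks, each $h$ is tangent to $N_{j-1}$. Restriction to $N_{j-1}$ followed by projection to $B_j$ preserves brackets. Hence $\mathfrak l$ is a Lie algebra, and it contains $E$ and the constants.

All $x_j$-derivatives of order above $D$ of $(f*\rho)^j$ vanish at $0$. Translating $\rho$ shows that they vanish everywhere. So $(f*\rho)^j(0,\cdot)$ is a polynomial, and it lies in $\mathfrak l$. Letting $\rho$ approach point masses gives $F_j\subseteq\mathfrak l$. This contradicts infinite type. ∎

The next lemma finds inside $\mathfrak q$ a neuron with an arbitrary polynomial activation $\varphi$. Its effect on the other blocks involves extra terms, but these contain only derivatives of $\varphi$.

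**Lemma 8.** *There are a complex covector $\xi$ and complex homogeneous polynomial fields $P_0,\dots,P_\kappa$, with $P_r$ zero or of degree $r$, such that*
$$h_\varphi(x)=\sum_{r=0}^{\kappa}P_r(x)\,\varphi^{(r)}(\xi\cdot x)\ \in\ \mathfrak q\otimes\mathbb C\qquad\text{for every }\varphi\in\mathbb C[z].$$
*The covector $\xi$ vanishes on $N_j$ but not on $N_{j-1}$. The vector $P_0$ lies in $N_{j-1}\otimes\mathbb C$ and has a non-zero $j$-th block.*

*Proof.* Let $R=\mathbb C[\zeta_1,\dots,\zeta_d]$. An element $m\in R^d$ acts on fields by $m(\partial)h=\sum_im_i(\partial)h_i$. Let $M\subseteq R^d$ be the graded submodule of elements annihilating $\mathfrak q$.

*A characteristic covector.* By Lemma 7, there is a coordinate functional $a$ of block $j$ such that the polynomials $a\cdot h$, for $h\in\mathfrak q$, have unbounded degree in $x_j$. View $a$ as an element of $R^d$, and let $I=\{s\in R:sa\in M\}$.

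The ideal $I$ contains the variables of all later blocks. If all variables of block $j$ vanished on the zero set of $I$, the Nullstellensatz would put a power of each in $I$. That would bound the degree in $x_j$. So $I$ has a zero $\xi$ that vanishes on $N_j$ and not on $N_{j-1}$.

*An exponential-polynomial solution.* Let $\mathfrak m\supseteq I$ be the maximal ideal of $\xi$. Krull's intersection theorem says that every element of $\bigcap_n\mathfrak m^n(R^d/M)$ is annihilated by some element of $1+\mathfrak m$. The class of $a$ has annihilator $I\subseteq\mathfrak m$. Therefore $a\notin M+\mathfrak m^{\kappa+1}R^d$ for some $\kappa$.

Choose a linear functional on $R^d$ that vanishes on this submodule and not on $a$. It is a combination of derivatives at $\xi$ of order at most $\kappa$. Hence it has the form $m\mapsto(m(\partial)H)(0)$, where
$$H(x)=P(x)\,e^{\xi\cdot x}$$
and $P=P_0+\dots+P_\kappa$ is a polynomial field with $a\cdot P_0\ne0$. Since $M$ is a submodule, all derivatives of $m(\partial)H$ vanish at $0$ for $m\in M$. So $M$ annihilates $H$. Since $M$ is graded, it annihilates each homogeneous part $H_n$.

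*Return to $\mathfrak q$.* The pairing between homogeneous elements of $R^d$ and homogeneous fields of the same degree $n$ is perfect. Suppose $m$ has degree $n$ and annihilates the degree-$n$ part $\mathfrak q_n$. For $h\in\mathfrak q_{n+r}$, all derivatives of $h$ of order $r$ lie in $\mathfrak q_n$, so $m(\partial)h=0$. Fields of degree below $n$ are annihilated trivially. Thus $m\in M$.

It follows that $H_n$ lies in the double annihilator of $\mathfrak q_n$, which is $\mathfrak q_n\otimes\mathbb C$. But $H_n=h_\varphi$ for $\varphi=z^n/n!$. Linearity gives all polynomials $\varphi$, and $\varphi=1$ gives $P_0\in N_{j-1}\otimes\mathbb C$. ∎

**Lemma 9.** *Let $\Delta\subset B_j\setminus\{0\}$ be finite. There are an open set $\Omega\supseteq\Delta$ in $B_j\setminus\{0\}$, closed under non-zero scaling, and a linear section $\Lambda:B_j\to N_{j-1}$ of the quotient map, with the following property.*

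*Whenever $p_1,\dots,p_n$ have pairwise differences in $\Omega$, and $w_1,\dots,w_n\in B_j$, some $h\in\mathfrak q$ satisfies*
$$h=\Lambda w_i\quad\text{and}\quad Dh=0\qquad\text{on }L(p_i),\text{ for every }i.$$
*For fixed $n$, the field $h$ has bounded degree and depends continuously on the $p_i$ and $w_i$.*

*Proof.* Let $\Gamma$ be the connected linear Lie group generated by the linear fields of $\mathfrak p$. It preserves every $N_i$, and conjugation by it preserves $\mathfrak q$.

The action of $\Gamma$ on $B_j$ is irreducible. Indeed, the preimage in $N_{j-1}$ of a $\Gamma$-invariant subspace is preserved by every Jacobian $D(f*\rho)(x)$. It is therefore invariant for every $f*\rho$, and in the limit for $F$. Primality applies.

Conjugating Lemma 8 by $\gamma\in\Gamma$ gives fields of the same form, with covector $\xi_\gamma=\xi\circ\gamma^{-1}$ and constant coefficient $\gamma P_0$. Each $\xi_\gamma$ induces a functional on $B_j$. For $\delta\ne0$, the analytic function $\gamma\mapsto\xi_\gamma(\delta)$ is not identically zero, because the orbit of $\delta$ spans $B_j$. So the elements $\gamma$ for which $\xi_\gamma$ vanishes nowhere on $\Delta$ are dense in $\Gamma$.

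By irreducibility, the real and imaginary parts of the $j$-th blocks of $\gamma P_0$ span $B_j$ as $\gamma$ ranges over $\Gamma$. They still do so over a dense subset. Choose finitely many $\gamma_\nu$ from the dense set above, and real-linear maps $c_\nu:B_j\to\mathbb C$, such that
$$\Lambda w=\sum_\nu\operatorname{Re}\big(c_\nu(w)\,\gamma_\nu P_0\big)$$
has $j$-th block $w$. Let $\Omega$ be the set where no $\xi_{\gamma_\nu}$ vanishes.

For each $\nu$, the numbers $z_i=\xi_{\gamma_\nu}(p_i)$ are distinct. Hermite interpolation gives a polynomial $\varphi_\nu$ of bounded degree, continuous in the data, with
$$\varphi_\nu(z_i)=c_\nu(w_i),\qquad\varphi_\nu^{(r)}(z_i)=0\quad(1\le r\le\kappa+1).$$
The covector $\xi_{\gamma_\nu}$ equals $z_i$ on all of $L(p_i)$. There, the conjugated field has value $c_\nu(w_i)\gamma_\nu P_0$ and zero Jacobian. Let $h$ be the sum over $\nu$ of the real parts of these fields. ∎

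*Proof of Theorem 2.* Apply Lemma 9 to the pairwise differences of the $p_i$, and then apply Lemma 6. ∎

## D Robust Constructions and Proofs of Theorems 3 and 4

A *configuration* is a tuple of distinct points of $B_j$. A tuple of states lies *over* the configuration $p$ if its $i$-th entry lies in $L(p_i)$.

**Lemma 10.** *Let $F_j$ have infinite type, and let $p,p'$ be configurations of the same size. Any tuple over $p$ is sent to some tuple over $p'$ by an attainable map, provided one of the following holds:*

1. *$\dim B_j\ge2$;*
2. *$\dim B_j=1$, and $p$ and $p'$ are ordered in the same way;*
3. *$\dim B_j=1$, and the cell is in step mode.*

*Proof.* In the first two cases, there is a piecewise linear path $p(t)$ of configurations from $p$ to $p'$. By compactness, it splits into finitely many segments, on each of which one pair $(\Omega,\Lambda)$ from Lemma 9 applies.

On such a segment, take the continuous family $h_t$ given by $w_i=\dot p_i(t)$. Its flow sends a point $z\in L(p_i(t_0))$ to
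$$z+\Lambda\big(p_i(t)-p_i(t_0)\big).\tag{2}$$
Approximating $h_t$ by a piecewise constant family and applying Lemma 6 shows that this flow is attainable.

In the third case, it remains to change the order of the points. Since $F_j$ has infinite type, some $f^j(y,\cdot)$ is not affine. Subtracting a chord and changing the sign if necessary gives a pulse whose block map $\psi$ over $y$ satisfies
$$\psi(a)=\psi(c)=0<\psi(b)\qquad\text{for some }a<b<c.$$
We translate the earlier blocks to $y$ before this pulse, and back to $0$ after it. This is possible because all points of the tuple share their earlier blocks.

Choose levels $0<t_1<\dots<t_n<\psi(b)$ and an index $r$. The first point of $[a,b]$ at which $\psi$ attains a given level increases with that level. By the second case, we can place the lowest $n-1$ points at these positions for the levels other than $t_r$. At the same time, we place the highest point in $(b,c)$, at level $t_r$.

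The pulse then moves the highest point to rank $r$, and preserves the order of the others. The choices $r=1$ and $r=n-1$ generate all permutations. ∎

**Lemma 11.** *Let $F_j$ have infinite type. Then $F$ robustly realises every semiautomaton on $\{1,\dots,n\}$ whose transitions are non-decreasing. If $\dim B_j\ge2$, or the cell is in step mode, it robustly realises every finite semiautomaton.*

*Proof.* Fix a configuration $p$, increasing if $\dim B_j=1$. Apply Theorem 2 with $w_i=p_i$, and let $s_i\in L(p_i)$ be the value of $h$ on $L(p_i)$. The field $h-E$ vanishes at $s_i$ with Jacobian $-I$, and it equals $s_i-x$ on $L(p_i)$. Hence $s_i$ is a sink, and its open basin $A_i$ contains the whole fibre $L(p_i)$.

*Transitions.* Let $\delta$ be the map induced by an input letter. Choose a non-zero $e\in B_j$, positive if $\dim B_j=1$, and set
$$p_i(t)=p_{\delta(i)}+t\,i\,e.$$
Apply Lemma 9 to the set consisting of $e$ and the pairwise differences of the $p_i$. For some $t_0>0$, the pairwise differences of $p(t)$ lie in $\Omega$ for all $0<t\le t_0$. If $\dim B_j=1$ and $\delta$ is non-decreasing, then $p(t)$ is increasing.

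Lemma 10 moves $(s_1,\dots,s_n)$ to a tuple over $p(t_0)$. Now decrease $t$, using (2) with this fixed $\Lambda$. As $t\downarrow0$, the $i$-th state converges to a point of $L(p_{\delta(i)})\subset A_{\delta(i)}$. Stopping at a small positive $t$ gives an attainable map $m_\delta$ with $m_\delta(s_i)\in A_{\delta(i)}$ for all $i$.

*Robustness.* There are finitely many letters. So we can choose disjoint closed balls $X_i$ around the $s_i$, of a common radius $r$, such that each $m_\delta$ is defined on $X_i$ and maps it into $A_{\delta(i)}$.

Follow $m_\delta$ by the flow of $h-E$, for long enough that $X_i$ lands within $r/3$ of $s_{\delta(i)}$. This composite is attainable. Approximate it within $r/3$ by a program on $X=\bigcup_iX_i$. The resulting dynamics are η-finite and $(r/3)$-robust, and they have the required canonical semiautomaton. ∎

**Lemma 12.** *Every cell robustly realises $R_2$, in either mode.*

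*Proof.* Fix a unit vector $e$. For $c=\pm1$, the map $x\mapsto x/4+ce$ is a pulse with $v=0$. For $a,b=\pm1$, let $X_{ab}$ be the closed ball of radius $1/8$ around $(b+a/4)e$. These four balls are disjoint. Input $c$ sends $X_{ab}$ to within $1/16+1/32<1/8$ of the centre of $X_{bc}$. ∎

*Proof of Theorem 3.* Every language in a robust class is regular, by η-finiteness. Lemma 5 gives the upper bounds in cases 1 and 2, since cascades preserve definiteness and aperiodicity.

Cascades of $R_2$ store any fixed window of the input, initially filled with blanks. So Lemma 12 gives all definite languages. In case 2, Lemma 11 gives FLIP-FLOP, whose transitions are non-decreasing. Together with $R_2$, it gives all star-free languages. Case 3 follows from Lemma 11. ∎

*Proof of Theorem 4.* In case 1, Lemmas 5 and 12 give exactly the definite languages. In case 2, some prime contains a non-affine, globally Lipschitz map. Such a map is not a polynomial, so that prime has infinite type by Theorem 1. Apply Lemma 11. ∎

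*Proof of Corollaries 1 and 2.* FLIP-FLOP is not definite. Lemma 5 excludes it for stacks of scans, and Lemma 11 provides it for all other cells. A language that is not star-free can occur only in case 3 of Theorem 3. ∎

*Proof of Corollary 3.* Ordering the strongly connected components topologically makes $F$ a cascade. Consider a component $C$, with principal submatrix $W_C$ and rows $w_i$. Its block maps are linear combinations of the maps $x\mapsto\sigma(w_i\cdot x+c_i)\,e_i$, where $c_i$ depends on the earlier components. The subspace $\ker W_C$ is invariant and contributes only affine primes.

Suppose $W_C\ne0$. An invariant subspace containing a vector $n$ with $w_i\cdot n\ne0$ contains $e_i$, because $\sigma$ is not constant. Following edges, it then contains $e_l$ for every $l\in C$. Hence $\mathbb R^C/\ker W_C$ is prime, of dimension $\operatorname{rank}W_C$.

By strong connectivity, $W_C$ has no zero row or column. So this prime contains a non-affine Lipschitz map, and it has infinite type. Theorems 3 and 4 give the table. ∎
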